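# The Price of ReLU: Exact Low-Rank Updates with Neural Tweakers and the Injectivity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural tweaker adapts a frozen weight $W\in\mathbb R^{n\times d}$ by adding $\sigma(W\Theta_1)\Theta_2$, where $\sigma$ is the ReLU. Its known expressivity guarantee uses $2r$ hidden units to reproduce a rank-$r$ update whose columns lie in the column space of $W$. We ask when exact reproduction of all such updates requires this doubling. For Gaussian $W$ with $n/d\to\alpha$ and ranks $r\le\sqrt{d/5}$, there are three regimes, each holding with high probability. The optimal width is $r+1$ for $1<\alpha<2$. It lies between $(1+c)r$ and $(2-c)r+O(1)$, with $c=c(\alpha)>0$, for $2<\alpha<\alpha_\star$. It is exactly $2r$ for $\alpha>\alpha_\star$. Here $\alpha_\star$, numerically about $6.698$, is the aspect ratio at which the map $x\mapsto\sigma(Wx)$ becomes injective. The lower bound comes from an inequality, valid for almost every $W$, between width and the least number of rows in an open half-space.

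## 1 Introduction

Parameter-efficient fine-tuning adapts a pre-trained model through small trainable modules. LoRA (Hu et al., 2021) adds a matrix of rank $r$ to a frozen weight $W\in\mathbb R^{n\times d}$. PEANuT (Zhong et al., 2024) instead generates the update from $W$ by a bias-free network $\sigma(W\Theta_1)\Theta_2$, called a *neural tweaker*.

The expressivity guarantee for ReLU tweakers has two steps. First, the identity $x=\sigma(x)-\sigma(-x)$ shows that $2r$ hidden units reproduce every rank-$r$ update in the column space of $W$. Second, an invariance assumption on the loss reduces general LoRA updates to these. The first step doubles the number of parameters, and no matching lower bound is given.

It is unclear whether one should exist. A tweaker has to act linearly only on the $n$ rows of $W$, and in a transformer $n$ is a small multiple of $d$. A single unit can therefore fit a constant fraction of all the inputs it will ever see. Counting parameters does not settle the matter either, since the targets have no more parameters than a tweaker of width $r$.

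We show that the relevant quantity is
$$h(W)=\min_{u\ne0}\#\{i:\langle w_i,u\rangle>0\},$$
where $w_1,\dots,w_n$ are the rows of $W$. For rows in general position, $h(W)\ge d$ holds exactly when $x\mapsto\sigma(Wx)$ is injective. Our contributions are the following.

- **A lower bound.** For a fixed target $WA$ of rank $r$ and almost every $W$, exact reproduction needs width at least $(1+\min\{1,h(W)/d\})r-17r^2/(4d)$. Thus $2r$ is optimal for almost every injective layer when $r\le\sqrt{d/5}$.
- **A construction.** If $h(W)$ is below $d$ by a constant factor and the row submatrices of $W$ are well conditioned, width $(2-\gamma)r+O(1)$ suffices for a constant $\gamma>0$.
- **A sharp threshold.** For Gaussian weights with $n/d\to\alpha>1$, the width $2r$ is optimal with high probability for every fixed $r$ if and only if $\alpha$ is at least the injectivity threshold $\alpha_\star$.

These results concern exact reproduction by two-layer tweakers, with no assumption on the loss. We also prove a weaker lower bound that allows approximation and additional layers.

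## 2 Related Work

**Expressivity of adapters.** Zeng and Lee (2023) study the rank that LoRA needs to turn one network into another. The closest result to ours is Proposition 3.2 of Zhong et al. (2024), whose proof places the width studied here between $r$ and $2r$. Our targets are the updates of the *multiplicative LoRA* in their ablation study.

**Width of shallow networks.** Lindsey (2026) characterizes the least width of a shallow ReLU network realizing a given vector-valued function. We require agreement on finitely many points only. For finite data, Bubeck et al. (2020) fit arbitrary scalar labels with $4\lceil n/d\rceil$ units, and our constructions use their *derivative neuron*. Lim et al. (2019) study the dimension of the set of outputs on a finite sample and show that best approximations need not exist. Gillis and Kumar (2015) reduce $2r$ to $r+1$ in semi-nonnegative matrix factorization, where the nonnegative factor is unconstrained. Our regime $\alpha<2$ is a simple version of their argument. Wang et al. (2022) find a transition at $n=2d$ for recovering a planted linear model by norm minimization.

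**Injectivity of ReLU layers.** Puthawala et al. (2022) characterize injective layers. Maillard et al. (2023) predicted the Gaussian threshold near $6.698$. Xie (2026) proved that a sharp threshold exists and gave a variational formula for it. We use that theorem, together with a singular-value estimate and a margin argument from its proof. To our knowledge, injectivity has not previously been connected to the width needed to reproduce linear maps on the rows of $W$.

## 3 Methodology

We first define the optimal width. We then give a lower bound and a construction, and combine them for Gaussian weights. All proofs are in Appendix A.

### 3.1 Preliminary

Throughout, $1\le r\le d\le n$, and $W$ is in *general position*: any $d$ of its rows are linearly independent. Let $V\subset\mathbb R^n$ be its column space. Any $d$ entries of a vector in $V$ can then be prescribed freely.

For $A\in\mathbb R^{d\times r}$ of rank $r$, define
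$$m(W,A)=\min\{m:\ \sigma(W\Theta)C=WA\ \text{ for some }\Theta\in\mathbb R^{d\times m},\ C\in\mathbb R^{m\times r}\},$$
and let $m_r(W)=\max_A m(W,A)$.

For any $B\in\mathbb R^{r\times d}$ of rank $r$, the number $m(W,A)$ is the least width of a tweaker whose update is $WAB$. Indeed, we can take $\Theta_2=CB$ in one direction and $C=\Theta_2B^\dagger$ in the other. Equivalently, $m_r(W)$ is the least $m$ such that every $r$-dimensional subspace of $V$ lies in the span of $m$ vectors $\sigma(v_j)$ with $v_j\in V$. The argument of Zhong et al. gives
$$r\le m(W,A)\le m_r(W)\le 2r .$$

**Remark.** At width $m_r(W)$, a tweaker attains every loss value that rank-$r$ multiplicative LoRA attains, whatever the loss. At any smaller width, it fails to attain the value zero for the squared distance to some $W+WAB$. Losses satisfying the invariance assumption of Zhong et al. ignore the part of an update outside $V$. Matching only those losses is a weaker requirement, and our lower bounds do not apply to it.

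### 3.2 Inherent Limitation of ReLU Tweakers

**Proposition 3.1.** *Fix $A\in\mathbb R^{d\times r}$ of rank $r$. For Lebesgue-almost every $W$,*
$$m(W,A)\ \ge\ \Big(1+\frac{\min\{h(W),d\}}{d}\Big)r-\frac{17r^2}{4d}.$$
*In particular, if $r\le\sqrt{d/5}$, then $m(W,A)=m_r(W)=2r$ for almost every $W$ with $h(W)\ge d$.*

The comparison between $h(W)$ and $d$ arises as follows. A tweaker may use input directions outside the column space of $A$. Each such direction supplies about $d$ free parameters. The proof shows that it also imposes at least $h(W)$ further equations on the rows of $W$. When $h(W)\ge d$, the extra directions cost at least as much as they supply.

### 3.3 Narrower Tweakers below Injectivity

For $\delta\in(0,1/8]$ and $\Lambda\ge1$, call $W$ *$(\delta,\Lambda)$-regular* if the following hold for all $S\subset[n]$, in the Euclidean norm.

- **(R1)** If $|S|\ge(1+\delta)d$, then $\|v\|\le\Lambda\|v_S\|$ for all $v\in V$.
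- **(R2)** If $|S|\le(1-\delta)d$, then every $y\in\mathbb R^S$ extends to some $v\in V$ with $\|v\|\le\Lambda\|y\|$.

**Proposition 3.2.** *For all such $\delta,\Lambda$ there are $\gamma>0$ and $K<\infty$ with the following property. If $d\ge1/\delta$, the matrix $W$ is $(\delta,\Lambda)$-regular, and $h(W)\le(1-6\delta)d$, then*
$$m_r(W)\le(2-\gamma)r+K\qquad\text{for all }r\le d .$$

The construction starts from a half-space containing fewer than $d$ rows, on which a unit can output arbitrary corrections. Tilting the half-space removes chosen groups of these rows and changes no other sign. With $q$ groups, we reproduce $q^2$ target directions using $2q^2-1$ units, apart from a bounded number of units shared by all targets.

### 3.4 Theoretical Analysis

We now let $W$ have independent $N(0,1)$ entries, with $d\to\infty$ and $n/d\to\alpha$. "With high probability" means with probability tending to one. We use the following result.

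**Fact 1** (Xie, 2026, Theorem 1.1 and Sections 1.1 and 3.4). *The ratio $h(W)/d$ converges in probability to a constant $e(\alpha)$. The function $e$ is continuous and nondecreasing, and $e(\alpha)=1$ has a unique solution $\alpha_\star$, which satisfies $4\le\alpha_\star<7$.*

The value $\alpha_\star\approx6.698$ is numerical and is not used in our proofs.

**Theorem 3.3.** *Fix $\alpha>1$ and $\varepsilon>0$. With high probability, the following hold simultaneously for all $1\le r\le\sqrt{d/5}$.*

*(a) If $\alpha<2$, then $m_r(W)=r+1$.*

*(b) If $2\le\alpha<\alpha_\star$, then*
$$(1+e(\alpha)-\varepsilon)\,r\ \le\ m_r(W)\ \le\ (2-\gamma)r+K .$$
*Here $\gamma>0$ and $K$ depend only on $\alpha$, and $e(\alpha)>0$ when $\alpha>2$.*

*(c) If $\alpha>\alpha_\star$, then $m_r(W)=2r$.*

*Moreover, $\Pr[m_r(W)=2r]\to1$ for every fixed $r$ if and only if $\alpha\ge\alpha_\star$.*

Thus, in this range of ranks, not one unit can be saved above the threshold. Below it, a constant fraction of the units can be saved once $r$ is large.

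The lower factor $1+e(\alpha)$ in (b) tends to $2$ as $\alpha\uparrow\alpha_\star$. At the other end of the interval, an explicit construction has a factor tending to $1$.

**Proposition 3.4.** *Let $b\ge3$ be an integer and $2<\alpha<2+2/b$. For Gaussian $W$, with high probability,*
$$m_r(W)\le r+\lceil r/(b-1)\rceil+b\qquad\text{for all }r\le d .$$

For example, width $\lceil 3r/2\rceil+3$ suffices when $2<\alpha<8/3$.

For a fixed target, the restriction $r=O(\sqrt d)$ cannot be removed.

**Proposition 3.5.** *Fix $A$ of rank $r$. For almost every $W$,*
$$m(W,A)\le 2r-2\lfloor r^2/(20n)\rfloor .$$

Hence, when $h(W)\ge d$ and $n=O(d)$, the term $r^2/d$ in Proposition 3.1 has the correct order. This statement is about $m(W,A)$ and does not bound the worst case $m_r(W)$.

Finally, we allow arbitrarily accurate approximation and further layers after the first ReLU.

**Proposition 3.6.** *Fix $A$ of rank $r$ and a semialgebraic map $G:\mathbb R^m\times\mathbb R^p\to\mathbb R^r$. For almost every $W$, the following holds. If $WA$ is a limit of matrices with rows $G(\sigma(\Theta^\top w_i),\phi)$, as $\Theta\in\mathbb R^{d\times m}$ and $\phi\in\mathbb R^p$ vary, then*
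$$m\ \ge\ \frac{nr-p}{n-h(W)} .$$

This covers an $L$-layer ReLU tweaker of hidden width $m$, provided no connection bypasses the first ReLU. After absorbing $B^\dagger$ into the last layer, we have $p=(L-2)m^2+mr$, which is at most $4Lr^2$ when $m\le2r$. For Gaussian rows, uniform convergence over half-spaces (Vershynin, 2018, Section 8.3) and the bounded-differences inequality give $h(W)\ge n/2-O(\sqrt{nd})$ with high probability. So, when $Lr=o(d)$, even approximation requires width $(2-O(\alpha^{-1/2}))r$.

## 4 Complexity Analysis

**Parameter count.** A tweaker of width $m$ has $2md$ parameters, and multiplicative LoRA has $2rd$. The ratio $m_r(W)/r$ is therefore the cost of inserting a ReLU while keeping all the linear updates. In regime (c), the tweaker needs exactly $4rd$ parameters. This cost depends on the absence of a bias. With hidden biases, $r+1$ units always suffice, because $y=\sigma(y+t\mathbf 1)-\sigma(t\mathbf 1)$ for large $t$.

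**Size of the constants.** The feed-forward matrices of LLaMA2-7B and LLaMA3-8B have aspect ratios of about $2.69$ and $3.5$, so tall Gaussian matrices of these shapes fall in regime (b). Trained weights need not behave like Gaussian ones. Moreover, our $\gamma$ is very small, $K$ is large, and the constructions do not control the output weights. Proposition 3.2 locates the threshold, and we claim no saving from it at practical ranks.

## 5 Conclusion

For Gaussian weights and ranks $r\le\sqrt{d/5}$, two-layer ReLU tweakers need width exactly $2r$ above the injectivity threshold to reproduce all rank-$r$ updates in the column space. Below the threshold, the factor $2$ can be improved. Two questions remain open: the exact factor for $2<\alpha<\alpha_\star$, and the optimal width when arbitrarily accurate approximation replaces equality.

## A Details of Theoretical Results

We use standard properties of semialgebraic sets (Bochnak et al., 1998). Dimension does not increase under semialgebraic maps or under closure. A set that maps to a base of dimension $a$, with fibers of dimension at most $b$, has dimension at most $a+b$. A set of less than full dimension is Lebesgue-null.

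We also use two facts about Gaussian matrices.

**Fact 2** (Wendel, 1962). *The probability that $k$ independent standard Gaussian vectors in $\mathbb R^d$ lie in a common half-space through the origin, open or closed, is $\Pr[\mathrm{Bin}(k-1,\tfrac12)\le d-1]$.*

**Fact 3** (Xie, 2026, equation (A.5)). *For $\delta\in(0,1/8]$ and $\bar\alpha\ge2$ there are $c_1,c_2>0$ such that the following holds with probability at least $1-4e^{-3d}$, whenever $d\ge1/\delta$ and $\lceil(1+\delta)d\rceil\le n\le\bar\alpha d$. We have $\|W\|_{\rm op}\le c_2\sqrt d$, and every submatrix of $\lfloor(1-\delta)d\rfloor$ or $\lceil(1+\delta)d\rceil$ rows has smallest singular value at least $c_1\sqrt d$.*

### A.1 Proof of Proposition 3.1

Each row of $W$ is annihilated by a matrix determined by the units active on that row. We bound the total rank of these matrices from below by linear algebra, and from above by genericity.

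For $\Theta\in\mathbb R^{d\times m}$, $C\in\mathbb R^{m\times r}$ and diagonal $0/1$ matrices $D_1,\dots,D_n\in\mathbb R^{m\times m}$, put
$$M_i=\Theta D_iC-A,\qquad s=\operatorname{rank}[\Theta,A]-r. \tag{1}$$

**Lemma A.1.** *Suppose $C$ has rank $r$. Suppose that, for each $j$, the entry $(D_i)_{jj}$ takes each of the values $0$ and $1$ for at least $h$ indices $i$. Then, for every $\lambda\in[h,n-h]$,*
$$\sum_{i=1}^n\operatorname{rank}M_i\ \ge\ hr+\lambda(r-m+s).$$

*Proof.* View $(x,z)\in\mathbb R^m\times\mathbb R^m$ as a list of $m$ pairs $(x_j,z_j)$. For a subspace $S$ of this space, define
$$S^{(j)}=\{(x_j,z_j):\ (x,z)\in S,\ x_l=z_l=0\text{ for all }l<j\}\subset\mathbb R^2 .$$
Applying rank–nullity to one pair at a time gives $\dim S=\sum_j\dim S^{(j)}$.

Consider the subspaces
$$N=\{(x,Cy):\Theta x=Ay\},\qquad L_i=\{(D_iCy,Cy):y\in\ker M_i\}\subset N .$$
Since $C$ is injective,
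$$\dim N=(m+r)-(r+s)=m-s,\qquad \dim L_i=r-\operatorname{rank}M_i .$$

Set $\xi_j=1$ if $N^{(j)}$ contains a pair with nonzero second entry, and $\xi_j=0$ otherwise. If $\xi_j=1$, the column space of $C$ contains a vector whose first nonzero entry is in position $j$. Such vectors, for different $j$, are linearly independent. Therefore $\sum_j\xi_j\le r$.

Let $\ell_0=\mathbb R(0,1)$ and $\ell_1=\mathbb R(1,1)$. Then $L_i^{(j)}\subset N^{(j)}\cap\ell_{(D_i)_{jj}}$. We claim that
$$\sum_i\dim L_i^{(j)}\ \le\ \lambda\dim N^{(j)}+(n-h-\lambda)\xi_j . \tag{2}$$
There are three cases.

- If $\xi_j=0$, then $N^{(j)}$ meets both lines trivially, so the left side is zero.
- If $\xi_j=1$ and $\dim N^{(j)}=1$, then $N^{(j)}$ equals at most one of the two lines. Each line occurs for at most $n-h$ indices $i$, and the right side equals $n-h$.
- If $\dim N^{(j)}=2$, the left side is at most $n$, and the right side is $n+\lambda-h\ge n$.

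Summing (2) over $j$ and using $n-h-\lambda\ge0$, we obtain
$$nr-\sum_i\operatorname{rank}M_i\le\lambda(m-s)+(n-h-\lambda)r .$$
This rearranges to the stated inequality. ∎

**Lemma A.2.** *Fix $A$ of rank $r$ and a width $m$. For almost every $W$, every choice of $\Theta,C,D_1,\dots,D_n$ with $w_i^\top M_i=0$ for all $i$ satisfies*
$$\sum_{i=1}^n\operatorname{rank}M_i\ \le\ s(d-r+m-s)+2mr. \tag{3}$$

*Proof.* Fix the matrices $D_i$, the value of $s$, and integers $t_1,\dots,t_n$. Let $\mathcal P$ be the semialgebraic set of pairs $(\Theta,C)$ with this value of $s$ and with $\operatorname{rank}M_i=t_i$ for all $i$.

The component of $\Theta$ in the column space of $A$ has $mr$ coordinates. Its orthogonal component is a $(d-r)\times m$ matrix of rank $s$, and such matrices form a set of dimension $s(d-r+m-s)$. The matrix $C$ has another $mr$ coordinates. So $\dim\mathcal P$ is at most the right side of (3).

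For each point of $\mathcal P$, the matrices $W$ with $w_i^\top M_i=0$ for all $i$ form a linear space of dimension $nd-\sum_it_i$. The union of these spaces is semialgebraic, of dimension at most $\dim\mathcal P+nd-\sum_it_i$. It is null whenever $\sum_it_i$ exceeds the right side of (3). There are only finitely many choices of $(D_i)$, $s$ and $(t_i)$. ∎

*Proof of Proposition 3.1.* Take $W$ in general position and outside the null sets of Lemma A.2 for all $m\le2r$. Let $\sigma(W\Theta)C=WA$ have the least width $m=m(W,A)\in[r,2r]$. Then $C$ has rank $r$, and by minimality every column $\theta_j$ of $\Theta$ is nonzero.

Set $(D_i)_{jj}=1$ exactly when $\langle w_i,\theta_j\rangle>0$. Row $i$ of the representation then reads $w_i^\top M_i=0$.

Let $h=\min\{h(W),d\}$. Applying the definition of $h(W)$ to $\theta_j$ and $-\theta_j$ verifies the hypothesis of Lemma A.1. Some vector of $V$ has $d$ negative entries, so $h(W)\le n-d$, and $\lambda=d$ is admissible. The two lemmas give
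$$hr+d(r-m+s)\ \le\ sd+s(m-r-s)+2mr\ \le\ sd+\frac{r^2}{4}+4r^2,$$
where we used $s(m-r-s)\le(m-r)^2/4$. The terms $sd$ cancel, and dividing by $d$ proves the bound.

If $h=d$ and $r^2\le d/5$, then $m\ge2r-17/20$. Since $m$ is an integer, $m=2r$. ∎

### A.2 Proof of Proposition 3.2

Call $S\subset[n]$ a *gate* if some $g\in V$ is positive on $S$ and negative off $S$. The complement of a gate is a gate. A *gated vector* is an entrywise product $\mathbf 1_S\odot v$, where $S$ is a gate and $v\in V$. For small $\epsilon>0$,
$$\sigma(g+\epsilon v)-\sigma(g)=\epsilon\,\mathbf 1_S\odot v. \tag{4}$$
This is the derivative neuron of Bubeck et al. (2020). The unit $\sigma(g)$ can be shared. Hence $k$ gated vectors that use $k'$ distinct gates lie in the span of $k+k'$ hidden units.

The first lemma turns a suitable family of gates into a saving. The second constructs such a family.

**Lemma A.3.** *Let $R$ be a gate with $|R|\le d$, partitioned as $R=H\sqcup E_1\sqcup\dots\sqcup E_q$, where $q\ge2$ and parts may be empty. Suppose that $R^c\cup E_j\cup E_t$ is a gate for all $j,t$. Then*
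$$m_r(W)\le 2r-\lfloor r/q^2\rfloor+|H|+q^2+2 .$$

*Proof.* Since $|R|\le d$, every vector supported on $R$ is a gated vector with gate $R$. We include the $|H|$ standard basis vectors indexed by $H$ once and for all.

Consider $q^2$ targets $y_{jt}\in V$, with indices taken modulo $q$. For each $l\not\equiv0$, use $|R|\le d$ to choose $z_l\in V$ with
$$z_l=y_{t+l,\,t+l}-y_{t+l,\,t}\quad\text{on }E_t,\qquad\text{for every }t .$$
Define
$$v_{jt}=y_{jt}+z_{j-t}\quad(j\ne t),\qquad v_{jj}=y_{jj}-\sum_{t\ne j}v_{jt},\qquad x_{jt}=\mathbf 1_{R^c\cup E_j\cup E_t}\odot v_{jt}.$$

We first recover the diagonal targets. On $R^c\cup E_j$, we have $\sum_tx_{jt}=\sum_tv_{jt}=y_{jj}$. On $E_t$ with $t\ne j$, only the term $x_{jt}$ of this sum can be nonzero, and it equals $y_{jj}$ by the choice of $z_{j-t}$. Thus $y_{jj}-\sum_tx_{jt}$ is supported on $H$.

For $j\ne t$, the vector
$$p_{jt}=y_{jt}-x_{jt}+\mathbf 1_{R^c}\odot z_{j-t}$$
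vanishes on $R^c$, so it is a gated vector.

Consequently all $q^2$ targets lie in the span of the vectors indexed by $H$ and the gated vectors $x_{jt}$, $\mathbf 1_{R^c}\odot z_l$ and $p_{jt}$. The last three families have
$$q^2+(q-1)+(q^2-q)=2q^2-1$$
members in total.

Now split a basis of the target subspace into $\lfloor r/q^2\rfloor$ blocks of size $q^2$ and a remainder. Treat each block as above, and write each remaining vector as $\mathbf 1_R\odot y+\mathbf 1_{R^c}\odot y$. This uses $2r-\lfloor r/q^2\rfloor+|H|$ gated vectors and at most $q^2+2$ gates. ∎

**Lemma A.4.** *Under the assumptions of Proposition 3.2, the hypotheses of Lemma A.3 hold with $q$ and $|H|$ bounded in terms of $\delta$ and $\Lambda$ alone.*

*Proof.* Put
$$\tau=\frac1{2\Lambda},\qquad \kappa=\frac{\tau\sqrt\delta}{4\Lambda},\qquad \eta=\frac{\delta\kappa^2}{16\Lambda^2}.$$

**Step 1: a half-space with a margin.** This step follows the argument of Xie (2026, Proposition A.4). Choose $v^0\in V$ with $\|v^0\|=\sqrt d$ and $h(W)$ positive entries. Let $Z=\{i:|v^0_i|\le\tau\}$.

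We have $|Z|<(1+\delta)d$. Otherwise (R1), applied to $\lceil(1+\delta)d\rceil\le2d$ indices of $Z$, would give $\sqrt d\le\Lambda\tau\sqrt{2d}<\sqrt d$. So we can choose $Z'\subset Z$ with $|Z'|\le(1-\delta)d$ and $|Z\setminus Z'|\le2\delta d+1\le3\delta d$.

By (R2), some $z\in V$ equals $-2\kappa$ on $Z'$ and satisfies
$$\|z\|\le2\kappa\Lambda\sqrt d=\tfrac{\tau}{2}\sqrt{\delta d}.$$
At most $\delta d$ of its entries exceed $\tau/2$ in absolute value.

Suppose $v_i^0\le0$, $i\notin Z\setminus Z'$ and $|z_i|\le\tau/2$. If $i\in Z'$, then $(v^0+z)_i\le-2\kappa$. If $i\notin Z$, then $(v^0+z)_i<-\tau/2\le-2\kappa$. The number of other indices is at most $h(W)+4\delta d\le(1-2\delta)d$.

Perturb $v^0+z$ slightly within $V$ to remove zero entries. We obtain $v\in V$ with no zero entry, with $\|v\|\le2\sqrt d$, and such that
$$T=\{i:v_i>-\kappa\}\quad\text{satisfies}\quad|T|\le(1-2\delta)d .$$
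The set $R=\{i:v_i>0\}\subset T$ is a gate of size less than $d$.

**Step 2: changing only prescribed signs.** We claim that $R\setminus E$ is a gate whenever $E\subset R$ and $\|v_E\|^2\le\eta d$. We move from $v$ and freeze coordinates before they can change sign, in the manner of Beck and Fiala (1981).

Construct a continuous piecewise linear path $x(t)\in V$, for $0\le t\le1$, with $x(0)=v$. Let $F$ be the set of indices outside $T$ whose coordinates have reached $-\kappa/2$ so far. Initially $F$ is empty. As long as $|F|\le\delta d$, we have $|T\cup F|\le(1-\delta)d$. Then (R2) provides a velocity in $V$ that equals $-2v$ on $E$, vanishes on $(T\setminus E)\cup F$, and has norm at most
$$2\Lambda\sqrt{\eta d}=\tfrac\kappa2\sqrt{\delta d}.$$
Follow this velocity until $F$ grows, and then choose a new one.

At any time $t\le1$ reached in this way, each coordinate in $F$ has moved by at least $\kappa/2$. Therefore
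$$|F|\,\frac{\kappa^2}{4}\le\|x(t)-v\|^2\le\frac{\kappa^2}{4}\,\delta d .$$
So the condition $|F|\le\delta d$ persists. Since $F$ grows at most $n$ times, the path reaches $t=1$.

The endpoint equals $-v$ on $E$, equals $v$ on $T\setminus E$, and is at most $-\kappa/2$ off $T$. It is thus positive on $R\setminus E$ and negative elsewhere, which proves the claim.

**Step 3: the partition.** Let $H=\{i\in R:v_i^2>\eta d/4\}$. Since $\|v\|^2\le4d$, we have $|H|\le16/\eta$.

Group the indices of $R\setminus H$ greedily, closing a group as soon as its sum of $v_i^2$ reaches $\eta d/4$. Every group has sum at most $\eta d/2$, and there are at most $q=\lceil16/\eta\rceil+1$ groups. Add empty groups to obtain $E_1,\dots,E_q$. Step 2 applies to each $E_j\cup E_t$. Taking complements shows that $R^c\cup E_j\cup E_t$ is a gate. ∎

Proposition 3.2 follows with $\gamma=q^{-2}$ and $K=16/\eta+q^2+3$. ∎

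### A.3 Proof of Theorem 3.3

Fix one matrix $A$ of each rank $r$. Almost surely, $W$ is in general position and satisfies Proposition 3.1 for all of them.

**(a)** By Fact 2, the set $[n]$ is a gate with high probability. Every vector of $V$ is then a gated vector with this gate, so (4) gives $m_r(W)\le r+1$.

For the converse, note that $r<d$, and take an $r$-dimensional subspace $U\subset V\cap\mathbf 1^\perp$. If $r$ units sufficed, their nonnegative outputs would form a basis of $U$. But $U$ contains no nonzero nonnegative vector.

**(b)** The lower bound follows from Proposition 3.1 and Fact 1, because $r/d\to0$ uniformly over the stated range.

For the upper bound, choose $\delta\in(0,1/8]$ with $e(\alpha)<1-6\delta$. With high probability, $h(W)\le(1-6\delta)d$. On the event in Fact 3, taken with $\bar\alpha=\alpha+1$, the matrix $W$ is $(\delta,c_2/c_1)$-regular. Indeed, for $|S|\ge(1+\delta)d$,
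$$\|Wu\|\le c_2\sqrt d\,\|u\|\le(c_2/c_1)\|(Wu)_S\|,$$
which is (R1). For $|S|\le(1-\delta)d$, the least-norm solution of $(Wu)_S=y$ has $\|u\|\le\|y\|/(c_1\sqrt d)$, which gives (R2). Proposition 3.2 now applies.

Suppose $\alpha>2$. If $h(W)\le k$, then some $n-k$ rows lie in a closed half-space. By Fact 2,
$$\Pr[h(W)\le k]\le\binom nk\Pr[\mathrm{Bin}(n-k-1,\tfrac12)\le d-1].$$
Take $k=\lfloor cd\rfloor$ with $0<c\le(\alpha-2)/2$. For large $d$, Hoeffding's inequality bounds the last probability by $\exp(-c'd)$, where $c'>0$ depends only on $\alpha$. For small enough $c$, the binomial coefficient is at most $\exp(c'd/2)$. Hence $e(\alpha)\ge c>0$.

**(c)** By Fact 1, $h(W)\ge d$ with high probability, so Proposition 3.1 applies.

It remains to prove the last assertion. If $\alpha\ge\alpha_\star$ and $r$ is fixed, the bound in Proposition 3.1 tends to $2r$ in probability. Since $m_r(W)\le 2r$ is an integer, it equals $2r$ with high probability. If $\alpha<\alpha_\star$, take $r=2$ in (a), or any fixed $r>K/\gamma$ in (b). ∎

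### A.4 Proof of Proposition 3.4

The construction imitates a single parity-check code: each row switches off at most one of $b$ gates.

Choose $\beta$ with $\alpha-2<\beta<2/b$. Since $b\beta<\alpha$, for large $d$ we can fix disjoint sets $F_1,\dots,F_b\subset[n]$ of size $\lfloor\beta d\rfloor$. Since $\alpha-\beta<2$, Fact 2 gives, with high probability, a vector $u_t$ having positive inner product with every row outside $F_t$. Choose it as a measurable function of those rows alone.

By independence, the rows in $F_t$ have almost surely nonzero inner products with $u_t$, with independent uniform signs. Let $E_t\subset F_t$ be the set where the sign is negative. Each $E_t^c$ is a gate, the sets $E_t$ are disjoint, and with high probability
$$\sum_t|E_t|=(b\beta/2+o(1))\,d\le d .$$

Given $y_1,\dots,y_k\in V$ with $k\le b-1$, put $y_{k+1}=0$. Choose $z\in V$ with $z=-y_t$ on $E_t$ for all $t\le k+1$. Then each
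$$y_t+z=\mathbf 1_{E_t^c}\odot(y_t+z)$$
is a gated vector, and $y_t=(y_t+z)-(y_{k+1}+z)$. So $k+1$ gated vectors suffice for these $k$ targets.

Splitting $r$ targets into groups of at most $b-1$ uses $r+\lceil r/(b-1)\rceil$ gated vectors and at most $b$ gates. ∎

### A.5 Proof of Proposition 3.5

The doubling construction works with any basis of the target space. We choose a basis for most of the targets so that the same units also produce the others.

Let $p=\lfloor r^2/(20n)\rfloor$. We may assume $p\ge1$. Since $r\le n$, this gives $r\ge20$ and $p\le r/20$. Put $k=r-p$, $\ell=\lfloor k/2\rfloor$ and $b=\lceil n/\ell\rceil$. Then $\ell\ge r/3$ and $b\le4n/r$, so
$$(p+1)b\le 8pn/r\le 2r/5\le k/2. \tag{5}$$

For almost every $W$, all minors of $Y=WA$ are nonzero. Let $U$ be the span of its first $k$ columns $Y_1,\dots,Y_k$. As $\varphi$ runs from $0$ to $\pi$, each entry of $Y_1\cos\varphi+Y_2\sin\varphi$ changes sign exactly once, and these changes occur at distinct times.

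Recording the signs at the start, after every $\ell$ changes, and at the end gives indicator vectors $\chi_0,\dots,\chi_b$ of gates, with $\chi_b=\mathbf 1-\chi_0$. Each difference $\chi_t-\chi_{t-1}$ has entries $\pm1$ on a set $E_t$ and vanishes elsewhere. The sets $E_1,\dots,E_b$ partition $[n]$ and have size at most $\ell$. After a small perturbation, the gates $\chi_0,\dots,\chi_{b-1}$ are realized by linearly independent vectors $g_0,\dots,g_{b-1}\in U$.

For each of the remaining $p$ columns $y$ of $Y$, choose $a_1,\dots,a_b\in U$ with
$$(\chi_t-\chi_{t-1})\odot a_t=\mathbf 1_{E_t}\odot y .$$
Each $a_t$ ranges over an affine space of dimension $k-|E_t|\ge k/2$. By (5), fewer than $k/2$ vectors have been chosen before it, counting the $g_t$ and the choices for earlier columns. We can therefore keep all $(p+1)b$ chosen vectors linearly independent.

Summation by parts gives
$$y=a_b+\sum_{t=0}^{b-1}\chi_t\odot a'_t,\qquad a_0'=-(a_1+a_b),\quad a'_t=a_t-a_{t+1}\ \ (1\le t<b).$$
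The map from $(a_t)$ to $(a'_t)$ is invertible. Hence, for $\epsilon>0$, the vectors $g_t$ and $g_t+\epsilon a'_t$, over all $t$ and all $p$ columns, are linearly independent. Extend them to a basis $f_1,\dots,f_k$ of $U$.

The span of the $2k$ units $\sigma(\pm f_j)$ contains $U$. For small $\epsilon$ it also contains every $\chi_t\odot a'_t$, by (4). It therefore contains every column of $Y$, and $m(W,A)\le2k=2r-2p$. ∎

### A.6 Proof of Proposition 3.6

For $0\le k\le n$, consider the matrices $X\in\mathbb R^{n\times m}$ with at most $k$ nonzero entries in each column, and write $x_i$ for their rows. Let $\mathcal Y_k\subset\mathbb R^{n\times r}$ consist of all matrices with rows $G(x_i,\phi)$, for such $X$ and for $\phi\in\mathbb R^p$.

The set $\mathcal Y_k$ does not depend on $W$. It is semialgebraic of dimension at most $mk+p$, and so is its closure. The linear map $W\mapsto WA$ is onto $\mathbb R^{n\times r}$. Thus, for almost every $W$, the matrix $WA$ lies outside $\overline{\mathcal Y_k}$ for every $k$ with $mk+p<nr$.

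Each column of $\sigma(W\Theta)$ has at most $n-h(W)$ nonzero entries, because $W\theta$ has at least $h(W)$ negative entries when $\theta\ne0$. The hypothesis therefore places $WA$ in $\overline{\mathcal Y_{n-h(W)}}$. It follows that $m(n-h(W))+p\ge nr$. ∎
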